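# A pigeonhole proof of the CoMirror efficiency estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-CoMirror method of Beck, Ben-Tal, Guttmann-Beck and Tetruashvili minimizes a convex function over a compact convex set subject to a convex functional constraint, where both functions have bounded subgradients. We give a short, self-contained proof of its $O(1/\sqrt n)$ efficiency estimate, with the original assumptions and stepsizes and with a smaller constant. The pigeonhole principle selects one iteration, and only that iteration is analyzed, so no sum of stepsizes has to be estimated. Under Slater's condition, the same argument yields exactly feasible iterates when $\varepsilon=0$. An example shows that the explicit iteration count originally stated for that case is incorrect.

*Keywords:* Convex optimization; Mirror Descent; Functional constraints; Pigeonhole principle

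## 1. Introduction

We study the problem

$$
(\mathrm P)\qquad f_*=\min\{f(\mathbf x): g(\mathbf x)\le 0,\ \mathbf x\in X\},
$$

where $X\subseteq\mathbb R^d$ is compact and convex, and $f,g$ are convex functions whose subgradients are bounded by $L$. Polyak's switching scheme [12], also treated in [10], steps along a subgradient of $f$ when the constraint is nearly satisfied and along a subgradient of $g$ otherwise. The ε-CoMirror method of Beck, Ben-Tal, Guttmann-Beck and Tetruashvili [4] combines this rule with the Mirror Descent step [5,9].

The geometry of the step is set by a norm $\|\cdot\|$ and a function $\omega$. This function is continuously differentiable on an open set containing $X$ and satisfies, for some $\alpha>0$,

$$
\langle\nabla\omega(\mathbf u)-\nabla\omega(\mathbf v),\mathbf u-\mathbf v\rangle\ge\alpha\|\mathbf u-\mathbf v\|^2\qquad(\mathbf u,\mathbf v\in X).
$$

Write $B_\omega(\mathbf u,\mathbf v)=\omega(\mathbf u)-\omega(\mathbf v)-\langle\nabla\omega(\mathbf v),\mathbf u-\mathbf v\rangle$ for the Bregman distance, and let $\Theta$ be its maximum over $X\times X$. Integrating the inequality above along the segment from $\mathbf v$ to $\mathbf u$ gives the first of the two bounds

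$$
\frac\alpha2\|\mathbf u-\mathbf v\|^2\le B_\omega(\mathbf u,\mathbf v)\le\Theta\qquad(\mathbf u,\mathbf v\in X).\tag{1.1}
$$

The main result of [4], its Theorem 2.1, concerns the first $n$ iterates $\mathbf x_k$ of the method. With $I_n^\varepsilon=\{k\in\{1,\dots,n\}:g(\mathbf x_k)\le\varepsilon\}$, it states that

$$
\min\Big\{\min_{k\in I_n^\varepsilon}f(\mathbf x_k)-f_*,\ \varepsilon\Big\}\le C\,L\sqrt{\frac{\Theta}{\alpha n}},\qquad C=\frac{1+\ln2}{2-\sqrt2}\approx2.89.\tag{1.2}
$$

We know of two ways to obtain estimates of this kind for stepsizes of order $1/\sqrt k$. Both add up a one-step inequality over many iterations.

The first, used in [4], sums over the second half of the run and passes from a weighted average to a minimum. It then needs the two inequalities

$$
\sum_{k=\lfloor n/2\rfloor}^n\frac1k\le2\ln2,\qquad\sum_{k=\lfloor n/2\rfloor}^n\frac1{\sqrt k}\ge(2-\sqrt2)\sqrt n .
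$$

The left one fails for $n=2,3$. Bauschke, Hare and Moursi [2] follow this route for $n\ge4$ and prove the two inequalities in an appendix.

The second way, due to Zinkevich [17], divides by the stepsizes, sums by parts and estimates $\sum k^{-1/2}$; see [1,14,15] for recent versions. It requires monotone stepsizes. Those of CoMirror need not be monotone (cf. [14]), so the subgradients must first be normalized.

In this note we choose the iteration first and estimate afterwards. The distance $B_\omega(\mathbf x^*,\mathbf x_k)$ to an optimal point stays in $[0,\Theta]$, so at some late iteration it decreases by only $O(\Theta/n)$. The one-step inequality at that single iteration already gives (1.2), for every $n\ge1$ and with $7/3$ in place of $C$. No weighted average, summation by parts or series estimate is needed.

The ingredients have a history. The one-step inequality is standard [5; 3, Lemma 1], and our derivation of it is a rephrasing of the three-point identity of Chen and Teboulle [6]. Early iterations are also discarded in [4,10]. The closest arguments count how many fixed decreases a bounded distance allows. They are classical for the perceptron [11] and are used for switching methods whose stepsizes are tuned to the target accuracy; see [13, proof of Theorem 3.2] and [7, Section 6.2]. Our contribution is to observe that such a count suffices for the diminishing stepsizes of [4]. We have not found this proof of (1.2) in the literature.

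Section 2.1 contains the whole proof. The remaining parts are not needed for it: Section 2.2 treats exact feasibility under Slater's condition, and Section 3 gives a counterexample to the iteration count in [4, Theorem 2.2].

## 2. Functional constraints

Our assumptions on (P) are those of [4].

- The set $X$ is compact and convex. We exclude the trivial case of a single point, so $\Theta>0$.
- The functions $f$ and $g$ are convex and subdifferentiable on $X$.
- Their subgradients satisfy $\|f'(\mathbf x)\|_*\le L_f$ and $\|g'(\mathbf x)\|_*\le L_g$ on $X$, where $\|\cdot\|_*$ is the dual norm. We put $L=\max\{L_f,L_g\}$.
- Problem (P) has an optimal solution $\mathbf x^*$.

A minimum over an empty index set is $+\infty$.

### 2.1. The ε-CoMirror method

The method, with a tolerance $\varepsilon\ge0$, is recalled in Box I.

> **Box I. ε-CoMirror.** Take any $\mathbf x_1\in X$. For $k=1,2,\dots$, set
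>
> $$
> \mathbf e_k=\begin{cases}f'(\mathbf x_k)&\text{if }g(\mathbf x_k)\le\varepsilon,\\ g'(\mathbf x_k)&\text{otherwise,}\end{cases}\qquad t_k=\frac{\sqrt{\Theta\alpha}}{\|\mathbf e_k\|_*\sqrt k},
> $$
>
> $$
> \mathbf x_{k+1}=\arg\min_{\mathbf x\in X}\{\langle t_k\mathbf e_k-\nabla\omega(\mathbf x_k),\mathbf x\rangle+\omega(\mathbf x)\}.\tag{2.1}
> $$

The stepsize formula is undefined when $k=0$ or $\mathbf e_k=\mathbf 0$. We therefore start the count at $k=1$, and we set $\mathbf x_{k+1}=\mathbf x_k$ if $\mathbf e_k=\mathbf 0$. Throughout, let

$$
\delta_n=\frac73\,L\sqrt{\frac{\Theta}{\alpha n}} .
$$

**Lemma 2.1.** *Let $\{\mathbf x_k\}$ be generated by Box I. For every $\mathbf u\in X$ and $n\ge1$ there is an index $k$ with $n/4<k\le n$ such that*

$$
\langle\mathbf e_k,\mathbf x_k-\mathbf u\rangle\le\delta_n .
$$

**Proof.** The numbers $b_k=B_\omega(\mathbf u,\mathbf x_k)$ lie in $[0,\Theta]$, and the interval $(n/4,n]$ contains at least $3n/4$ consecutive integers. Hence one of these integers $k$ satisfies

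$$
b_k-b_{k+1}\le\frac{4\Theta}{3n},\tag{2.2}
$$

since otherwise the total decrease would exceed $\Theta$. Fix this $k$. We may assume $\mathbf e_k\ne\mathbf 0$, as the claim is trivial otherwise.

The function

$$
A(\mathbf z)=t_k\langle\mathbf e_k,\mathbf z-\mathbf x_k\rangle+B_\omega(\mathbf z,\mathbf x_k)-B_\omega(\mathbf z,\mathbf x_{k+1})
$$

is affine, because $\omega(\mathbf z)$ cancels. Its gradient, $t_k\mathbf e_k-\nabla\omega(\mathbf x_k)+\nabla\omega(\mathbf x_{k+1})$, is the gradient of the objective in (2.1) at the minimizer $\mathbf x_{k+1}$. So the first-order optimality condition says that $A(\mathbf u)\ge A(\mathbf x_{k+1})$. With $r=\|\mathbf x_{k+1}-\mathbf x_k\|$, the definition of $t_k$ and (1.1) give

$$
b_k-b_{k+1}-t_k\langle\mathbf e_k,\mathbf x_k-\mathbf u\rangle=A(\mathbf u)\ge A(\mathbf x_{k+1})\ge-\sqrt{\frac{\Theta\alpha}{k}}\,r+\frac\alpha2r^2\ge-\frac{\Theta}{2k}.\tag{2.3}
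$$

Insert (2.2) and use $1/t_k\le L\sqrt{k/(\Theta\alpha)}$. Since $n/4<k\le n$,

$$
\langle\mathbf e_k,\mathbf x_k-\mathbf u\rangle\le L\sqrt{\frac\Theta\alpha}\left(\frac{4\sqrt k}{3n}+\frac1{2\sqrt k}\right)\le L\sqrt{\frac\Theta\alpha}\left(\frac4{3\sqrt n}+\frac1{\sqrt n}\right)=\delta_n.\qquad\square\tag{2.4}
$$

As $7/3<C$, the next theorem contains (1.2).

**Theorem 2.1.** *Let $\{\mathbf x_k\}$ be generated by Box I with $\varepsilon\ge0$. Then for every $n\ge1$,*

$$
\min\Big\{\min_{k\in I_n^\varepsilon}f(\mathbf x_k)-f_*,\ \varepsilon\Big\}\le\frac73\,\frac{\sqrt\Theta\,\max\{L_f,L_g\}}{\sqrt\alpha\,\sqrt n}.
$$

**Proof.** Take $k$ from Lemma 2.1 with $\mathbf u=\mathbf x^*$, and apply the subgradient inequality at $\mathbf x_k$. If $k\in I_n^\varepsilon$, then $\mathbf e_k=f'(\mathbf x_k)$, so $f(\mathbf x_k)-f_*\le\delta_n$. Otherwise $\mathbf e_k=g'(\mathbf x_k)$, so $\varepsilon<g(\mathbf x_k)\le g(\mathbf x^*)+\delta_n\le\delta_n$. $\square$

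When $\delta_n<\varepsilon$, the outer minimum cannot equal $\varepsilon$. This gives the complexity bound of [4, Corollary 2.1], again with a smaller constant.

**Corollary 2.1.** *Let $\varepsilon>0$, $0<\beta<1$ and $n\ge\dfrac{49\,\Theta L^2}{9\,\alpha\beta^2\varepsilon^2}$. Then some $k\le n$ satisfies $g(\mathbf x_k)\le\varepsilon$ and $f(\mathbf x_k)-f_*\le\beta\varepsilon$.*

**Remark 2.1.** The constant $7/3$ can be lowered to $11/6$. With $s=\sqrt{k/n}\in(1/2,1]$, the first bracket in (2.4) equals $\big(\frac{4s}3+\frac1{2s}\big)/\sqrt n$. The numerator is convex in $s$ and takes the values $5/3$ and $11/6$ at the endpoints.

For comparison, Zinkevich's route multiplies (2.3) by $\sqrt k$ for every $k\le n$ and adds. It then needs $\sum_{k\le n}\sqrt k\,(b_k-b_{k+1})\le\Theta\sqrt n$ and $\sum_{k\le n}k^{-1/2}\le2\sqrt n$, and it ends with the constant $2$. We do not claim that $11/6$ is optimal. Sharp asymptotic constants for the Euclidean projected subgradient method, without a functional constraint, are obtained in [16].

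### 2.2. The CoMirror method (ε = 0)

For $\varepsilon=0$, Theorem 2.1 gives no information. However, Lemma 2.1 allows any comparison point, so we can use the familiar device of moving $\mathbf x^*$ towards a strictly feasible point. (Exact feasibility of switching methods under Slater's condition is also noted in [8], in a strongly convex setting.) Unlike [4, Theorem 2.2], the following result does not require $g$ to be smooth or strongly convex.

**Theorem 2.2.** *Suppose that $g(\tilde{\mathbf x})=-\gamma<0$ for some $\tilde{\mathbf x}\in X$, and let $\{\mathbf x_k\}$ be generated by Box I with $\varepsilon=0$. If $\delta_n\le\gamma$, then some $k\le n$ satisfies*

$$
g(\mathbf x_k)\le0,\qquad f(\mathbf x_k)-f_*\le\left(1+\frac{f(\tilde{\mathbf x})-f_*}{\gamma}\right)\delta_n .
$$

**Proof.** Put $\lambda=\delta_n/\gamma\in[0,1]$ and $\mathbf u=(1-\lambda)\mathbf x^*+\lambda\tilde{\mathbf x}$. By convexity, $g(\mathbf u)\le-\delta_n$. Take $k$ from Lemma 2.1 for this $\mathbf u$. If $g(\mathbf x_k)>0$, then $\mathbf e_k=g'(\mathbf x_k)$ and $g(\mathbf x_k)\le g(\mathbf u)+\delta_n\le0$, a contradiction. Thus $\mathbf x_k$ is feasible, $\mathbf e_k=f'(\mathbf x_k)$, and

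$$
f(\mathbf x_k)\le f(\mathbf u)+\delta_n\le f_*+\lambda\big(f(\tilde{\mathbf x})-f_*\big)+\delta_n.\qquad\square
$$

For a fixed problem satisfying Slater's condition, a feasible $\tau$-optimal iterate therefore appears within $O(1/\tau^2)$ iterations. The implied constant depends on $\gamma$.

## 3. An example concerning exact feasibility

We explain why Theorem 2.2 differs in form from [4, Theorem 2.2]. The latter assumes that $g$ is continuously differentiable and $m_g$-strongly convex, that $g(\mathbf x^*)=0$, and that $g_*=\min_Xg<0$. For every accuracy $0<\tau<\min\{L_f\sqrt{-8g_*/m_g},1\}$, it asserts that a feasible $\tau$-optimal point is among the first $n$ iterates whenever

$$
n\ge\frac{8C^2\Theta L^2L_f^2}{\beta^2\alpha m_g\tau^2},\qquad\beta=\min\{4L_f^2/m_g,\,0.99\}.\tag{3.1}
$$

The proof given there uses a tolerance proportional to $\tau^2$, which requires a number of iterations of order $\tau^{-4}$. The following example shows that (3.1) is indeed insufficient.

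Let $X=[-1,1]$ and $\omega(x)=x^2/2$, so that $\alpha=1$ and $\Theta=2$. For $0<\eta<1$, take

$$
f(x)=x,\qquad g(x)=\sqrt{x^2+\eta^2}-\sqrt2\,\eta+\tfrac12(x^2-\eta^2).
$$

The feasible set is $[-\eta,\eta]$, and the constraint is active at $x^*=-\eta$. We may take $L_f=m_g=1$ and $L_g=2$. Since $g_*=g(0)<-\eta/8$, the accuracy $\tau=\sqrt\eta$ is admissible. The right-hand side of (3.1) is then less than $546/\eta$.

The step lengths are $h_k=t_k|e_k|=\sqrt{2/k}$. Define

$$
a_k=h_k-h_{k+1}+h_{k+2}-\cdots,
$$

so that $a_k+a_{k+1}=h_k$. The differences $h_j-h_{j+1}$ decrease to zero, so the alternating series $a_k-a_{k+1}=\sum_{j\ge k}(-1)^{j-k}(h_j-h_{j+1})$ is nonnegative. Consequently,

$$
\frac1{\sqrt{2k}}=\frac{h_k}2\le a_k\le a_1=h_1-a_2\le\sqrt2-\frac12<1 .
$$

Start the method with $\varepsilon=0$ at $x_1=a_1$. If $x_k=\pm a_k$ and $k<1/(2\eta^2)$, then $|x_k|>\eta$. So $x_k$ is infeasible, $e_k=g'(x_k)$ has the sign of $x_k$, and $x_{k+1}=\pm(a_k-h_k)=\mp a_{k+1}$. By induction, every iterate with $k<1/(2\eta^2)=1/(2\tau^4)$ is infeasible.

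For $\eta=10^{-4}$, condition (3.1) holds at $n=5.46\cdot10^6$, yet no iterate with $k<5\cdot10^7$ is feasible. This error does not affect the main estimate (1.2).

## References

[1] M. Alkousa, F. Stonyakin, A. Abdo, M. Alcheikh, Optimal convergence rate for mirror descent methods with special time-varying step sizes rules, arXiv:2401.04754, 2024.

[2] H.H. Bauschke, W.L. Hare, W.M. Moursi, A derivative-free CoMirror algorithm, arXiv:1210.6403, 2012.

[3] A. Bayandina, P. Dvurechensky, A. Gasnikov, F. Stonyakin, A. Titov, Mirror descent and convex optimization problems with non-smooth inequality constraints, arXiv:1710.06612, 2017.

[4] A. Beck, A. Ben-Tal, N. Guttmann-Beck, L. Tetruashvili, The CoMirror algorithm for solving nonsmooth constrained convex problems, Oper. Res. Lett. 38 (2010) 493–498.

[5] A. Beck, M. Teboulle, Mirror descent and nonlinear projected subgradient methods for convex optimization, Oper. Res. Lett. 31 (2003) 167–175.

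[6] G. Chen, M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM J. Optim. 3 (1993) 538–543.

[7] S. Chewi, Lectures on optimization, arXiv:2605.07006, 2026.

[8] Z. Jia, B. Grimmer, First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points, arXiv:2212.00927, 2022.

[9] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[10] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

[11] A.B.J. Novikoff, On convergence proofs on perceptrons, in: Proc. Symposium on the Mathematical Theory of Automata, vol. 12, 1962, pp. 615–622.

[12] B.T. Polyak, A general method for solving extremal problems, Sov. Math. Dokl. 8 (1967) 593–597.

[13] F.S. Stonyakin, A.N. Stepanov, A.A. Titov, A.V. Gasnikov, Mirror descent for constrained optimization problems with large subgradient values, arXiv:1908.00218, 2019.

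[14] B. Yuan, M.S. Alkousa, Lipschitz-free mirror descent methods for non-smooth optimization problems, arXiv:2506.01681, 2025.

[15] Z. Zhu, Y. Zhang, Y. Xia, Convergence rate of projected subgradient method with time-varying step-sizes, Optim. Lett. 19 (2025) 1027–1031.

[16] Z. Zhu, Y. Zhang, Y. Xia, Minimax strong duality and sharp convex-hull limits for the projected subgradient method, arXiv:2611.36204, 2026.

[17] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in: Proc. 20th International Conference on Machine Learning, 2003, pp. 928–936.
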